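# Minimizing a sum of generalized polynomial fractional functions is W[1]-hard in one variable

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the exact global minimization of a sum of ratios of generalized polynomials, with coefficients and exponents written in binary and the number of ratios part of the input. Unless FPT = W[1], no polynomial-time algorithm decides whether the minimum lies below a given threshold. This holds with one variable, an interval as the feasible region, positive integer coefficients, and every ratio between 0 and 1. Unconditionally, such a function of input length $s$ can have $s^{\Omega(\sqrt{\log\log s/\log\log\log s})}$ strict local minimizers. The same bound holds for the number of positive zeros of a difference of two products of sparse polynomials. The proof writes a Boolean optimization problem into the signs of a univariate polynomial by means of Jacobi's theta transformation, compresses this polynomial with a recent contraction method of Frijio, and converts the resulting products into ratios.

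**Keywords** Global optimization · Generalized polynomial · Sum of ratios · Local minima · Parameterized complexity · Real τ-conjecture

## 1 Introduction

Shen and Yuan (2007) considered the problem

$$
(\mathrm P)\qquad \min\ h(x)=\sum_{j=1}^p a_j\frac{n_j(x)}{d_j(x)}\quad\text{s.t.}\quad g_k(x)\le 0\ \ (k=1,\dots,M),\quad x\in X .
$$

Here $X$ is a box in the positive orthant of $\mathbb R^N$, the functions $n_j,d_j,g_k$ are finite sums of monomials with real coefficients and exponents, and $n_j,d_j>0$ on $X$. They proposed a branch and bound method, tested it with $N=2$, and attributed the difficulty of (P) to its local optima. This raises two questions. How many local minima can there be? Can (P) be solved efficiently when $N$ is small?

Our instances have integer coefficients and exponents and rational bounds. All numbers are written in binary, and only nonzero terms are listed. The *length* of an instance is its number of bits.

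The known hardness results for sums of ratios let $N$ grow (Matsui 1996; Freund and Jarre 2001). So does the hardness result of Pébay et al. (2011) for sparse polynomials. For fixed $N$ and integer exponents written in unary, exact minimization takes polynomial time (Basu et al. 2006). For $N=1$ and $T$ terms in each $n_j$ and $d_j$, the function $h'\prod_jd_j^2$ has at most $pT^{2p}$ terms. By Descartes' rule, the number of strict local minimizers is then polynomial for fixed $p$. Plaisted (1984) obtained NP-hardness for univariate sparse polynomials, but his construction uses complex roots of unity. We know of no earlier hardness result for (P) with $N$ fixed.

We show that many ratios and large exponents together make (P) hard already for $N=1$ and $M=0$.

- A polynomial-time algorithm for the exact threshold problem would imply FPT = W[1]. It would also solve weighted MAX-SAT with $m$ variables and clauses of any width in time $2^{o(m)}$ times a polynomial in the input length (Theorem 2).
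- The number of strict local minimizers is not bounded by any polynomial in the length (Theorem 3).

The closest earlier work is Frijio (2026). He writes $\sum_{t<2^m}(-1)^tX^tY^{t^2}$, up to a monomial factor, as a sum of products of sparse polynomials with $2^{O(m/(\log m)^{1/4})}$ terms in all. This disproves the τ-conjecture for Newton polygons and the real τ-conjecture of Koiran (2011). Lemmas 2 and 3 below are his, and Lemma 4 adapts his construction. He points to related constructions in Claude (2026) and Gerko (2026). We include proofs because we need a running time bound, a cubic exponent and restrictions on digits.

Three ingredients are added here.

1. Frijio's univariate example has coefficients $4^{-t^2}$, with exponentially many digits, so it cannot serve in a reduction. We replace it by a polynomial with small integer coefficients in which a theta series creates the oscillations. Polynomials with bounded coefficients and many zeros near 1 are known (Borwein et al. 1999), but we need an explicit family that can be compressed.
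2. We prescribe the signs by a sum over clauses. As in Plaisted's work, points stand for truth assignments.
3. We turn products into ratios by a finite difference, in the spirit of polarization (Fischer 1994). This also shows that the real τ-conjecture fails for a sum of only two products. For upper bounds in that case see Koiran et al. (2015).

Section 2 constructs the polynomial and its short representation. Section 3 states the reduction and proves it correct. Section 4 derives the two main theorems, and Sect. 5 discusses their limits.

## 2 A sign polynomial and its short representation

Throughout, $m$ is a sufficiently large integer, $\log$ has base 2, and

$$\eta(m)=\sqrt{\log\log m/\log m}.$$

A *subcube* is a set of integers with a given number of binary digits, obtained by prescribing some of these digits. Subcubes of pairs of integers are defined in the same way.

### 2.1 A polynomial with prescribed signs

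Put $B=2^{3m+5}$, $D=2^mB$ and

$$X=\Big[1-\frac2D,\ 1-\frac1{2D}\Big],\qquad \xi_t=\exp\Big(-\frac{\pi}{2B(2^m+t)}\Big)\quad(0\le t<2^m).$$

The points $\xi_t$ increase with $t$ and lie in $X$. The *neighbours* of $x\in X$ are the largest $t$ with $\xi_t\le x$ and the smallest $t$ with $\xi_t\ge x$, whichever exist. In particular, $t$ is the only neighbour of $\xi_t$.

Let $c$ be a function on $\{0,\dots,2^m-1\}$ with nonzero integer values and $|c|\le2^{2^m}$. Define

$$P(x)=\sum_{t=0}^{2^m-1}c(t)\sum_{|\nu|<4B}(-1)^\nu x^{(2^m+t)(B^2+\nu^2)}. \tag{1}$$

**Lemma 1** *If $x\in X$ and $c$ has the sign $\sigma\in\{\pm1\}$ at every neighbour of $x$, then $\sigma P(x)\ge\frac12e^{-6B}$.*

*Proof* Put $y=-\ln x$ and $\theta=\pi/(2By)$. Then $0.5\le Dy\le2.01$, so $0.78\cdot2^m\le\theta\le\pi2^m$. Also, $x=\xi_t$ exactly when $\theta=2^m+t$.

For $\gamma=2^m+t$, put $u=\gamma y$, so that $0.5\le Bu\le4.02$. Let

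$$\Phi_\gamma=e^{-B^2u}\sum_{\nu\in\mathbb Z}(-1)^\nu e^{-u\nu^2}.$$

By Jacobi's transformation, the last sum equals $\sqrt{\pi/u}\sum_{\nu\in\mathbb Z}e^{-\pi^2(\nu+1/2)^2/u}$. The terms $\nu=0,-1$ dominate, and we obtain

$$\Phi_\gamma=2\kappa_\gamma\sqrt{\pi/u}\,\exp\Big(-\frac{\pi B}2f(\gamma)\Big),\qquad f(\gamma)=\frac\gamma\theta+\frac\theta\gamma,\qquad1\le\kappa_\gamma\le1.1.$$

Since $f(\gamma)\le3.5$, every $\Phi_\gamma$ is at least $e^{-6B}$.

The function $f$ decreases up to $\theta$ and increases afterwards. On $[2^m,2^{m+1}]$ it satisfies $f''(\gamma)=2\theta/\gamma^3\ge4^{-m}/6$. If $t$ is not a neighbour of $x$, there is a neighbour $t'$ such that $\gamma'=2^m+t'$ lies between $\theta$ and $\gamma$ and $|\gamma-\gamma'|\ge1$. Hence $f(\gamma)-f(\gamma')\ge4^{-m}/12$, and

$$\Phi_\gamma\le2e^{-4\cdot2^m}\Phi_{\gamma'}.$$

Let $\Phi^*$ be the largest value of $\Phi_{2^m+t'}$ at a neighbour. The neighbours contribute at least $\Phi^*$ to $\sigma\sum_tc(t)\Phi_{2^m+t}$. The other indices contribute at most $2^{m+1}2^{2^m}e^{-4\cdot2^m}\Phi^*\le\Phi^*/4$ in absolute value. So this sum is at least $\frac34e^{-6B}$.

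Finally, $\sum_{|\nu|\ge4B}e^{-u\nu^2}\le3e^{-8B}$, because $u\ge1/(2B)$. Truncating the theta series as in (1) therefore changes the sum by at most $3\cdot2^m2^{2^m}e^{-8B}\le\frac14e^{-6B}$. □

### 2.2 Contraction of networks

Let $\mathcal P(e)$ be the set of integer partitions of $e\ge0$. We use the classical bound $|\mathcal P(e)|\le\exp(3\sqrt e)$. By the Cauchy–Schwarz inequality,

$$\prod_{i=1}^\mu|\mathcal P(e_i)|\le\exp\big(3\sqrt{\mu E}\big)\qquad\text{if }e_1+\dots+e_\mu\le E. \tag{2}$$

**Lemma 2** (Frijio 2026, Lemma 3.1) *Let $\ell=e_0+e_1$. There are rational-valued functions $F_0,\dots,F_{2\ell}$ of $\alpha,\alpha'\in\mathcal P(e_0)$ and $\beta,\beta'\in\mathcal P(e_1)$ such that*

$$\mathbf 1_{\alpha=\alpha'}\mathbf 1_{\beta=\beta'}=\sum_{s=0}^{2\ell}F_s,$$

*and the following rank bounds hold.*

(i) *As a matrix with rows $(\alpha,\beta)$ and columns $(\alpha',\beta')$, $F_s$ has rank at most $(s+1)^2|\mathcal P(s)|$.*

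(ii) *As a matrix with rows $(\alpha,\beta')$ and columns $(\alpha',\beta)$, it has rank at most $(s'+1)^2|\mathcal P(s')|$, where $s'=2\ell-s$.*

*These matrices and their rank factorizations can be computed in time $2^{O(1+\sqrt\ell)}$.*

*Proof* For $i,q\ge1$, let $b_{iq}(z)$ be the coefficient of $v^{q-1}$ in

$$i(1-z)(1-v)^{i-1}(1-zv)^{-i-1}.$$

It is a polynomial of degree at most $q$ that vanishes at $z=1$. Since $(1-zv)(1-zw)-z(1-v)(1-w)=(1-z)(1-zvw)$, we have

$$(1-z)^2\sum_{i\ge1}\frac{iz^i((1-v)(1-w))^{i-1}}{((1-zv)(1-zw))^{i+1}}=\frac z{(1-zvw)^2}.$$

Comparing coefficients gives the identity of formal power series

$$\sum_{i\ge1}\frac{z^i}i\,b_{iq}(z)b_{iq'}(z)=qz^q\mathbf 1_{q=q'}. \tag{3}$$

Regard all parts of the four partitions as distinct objects. Give a pair of parts of sizes $i$ and $q$ the following weight. In the last two rows, $i$ is the size of the part from $\alpha$ or $\alpha'$.

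| Origin of the two parts | Weight |
|---|---|
| the same partition | $0$ |
| $\alpha,\alpha'$ or $\beta,\beta'$ | $iz^i\mathbf 1_{i=q}$ |
| $\alpha,\beta'$ or $\alpha',\beta$ | $z^ib_{iq}(z)$ |
| $\alpha,\beta$ or $\alpha',\beta'$ | $z^qb_{iq}(1/z)$ |

Let $W(z)$ be the sum, over all perfect matchings of the parts, of the product of the weights. It is a polynomial of degree at most $2\ell$.

For a partition $\rho$ with $\rho_i$ parts equal to $i$, put $u(\rho)=\prod_ii^{\rho_i}\rho_i!$. At $z=1$ only the second row of the table survives, so

$$W(1)=u(\alpha)u(\beta)\mathbf 1_{\alpha=\alpha'}\mathbf 1_{\beta=\beta'}.$$

Define $F_s$ as the coefficient of $z^s$ in $W$, divided by $u(\alpha)u(\beta)$. This division affects neither rank.

To prove (i), put $\phi_i=i\mathbf 1_{i=q}$ on a part of size $q$ of $\alpha$ or $\alpha'$, and $\phi_i=b_{iq}(z)$ on a part of size $q$ of $\beta$ or $\beta'$. By (3), a pair with one part $\zeta$ from $(\alpha,\beta)$ and the other part $\zeta'$ from $(\alpha',\beta')$ has weight $\sum_i(z^i/i)\phi_i(\zeta)\phi_i(\zeta')$. Expand these weights, and collect terms according to the partition $\rho$ formed by the indices $i$. This gives

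$$W(z)=\sum_\rho z^{|\rho|}\prod_i\frac{\rho_i!}{i^{\rho_i}}\;C_\rho(\alpha,\beta;z)\,C_\rho(\alpha',\beta';z).$$

Here the polynomial $C_\rho$ is a sum over the partial matchings within one side and over the assignments of the indices in $\rho$ to the unmatched parts. The factor $\prod_i\rho_i!$ counts the ways of joining the two sides. The coefficient of $z^s$ is thus a sum of at most

$$\sum_{e\le s}(s-e+1)|\mathcal P(e)|\le(s+1)^2|\mathcal P(s)|$$

matrices of rank one.

Exchanging $\beta$ and $\beta'$ turns each weight $w(z)$ into $z^{i+q}w(1/z)$, and hence $W(z)$ into $z^{2\ell}W(1/z)$. So (ii) follows from (i).

To compute $W$, choose the partner of one part and recurse. Only quadruples of partitions of total size at most $2\ell$ occur, and there are $2^{O(1+\sqrt\ell)}$ of them. All coefficients have a number of bits polynomial in $\ell$. Gaussian elimination then gives the factorizations. □

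A *$(V,\tau)$-network* has $V$ vertices and $\tau$ edges for every ordered pair of vertices, loops included. Each edge has a weight $e\ge0$ and takes its labels in $\mathcal P(e)$. Each vertex has a *table*, which maps the labels at its incident edge ends to $\mathbb Q[x,x^{-1}]$. The *value* of the network is the sum, over all labellings of the edges, of the product of the table entries.

**Lemma 3** (Frijio 2026, Lemma 4.1) *Let $q$ and $\tau$ be even. Consider a $(q^2,\tau)$-network with $\mu$ edges and total weight at most $E$. Its value is a sum of at most $(2E+1)^{3\mu/2}$ values of $(q,\tau q^2/2)$-networks, each with $\mu/2$ edges and total weight at most $E$.*

*Each new vertex is a block of $q$ old vertices. A new table entry is a sum over the labellings of the old edge ends in its block. Each summand is the product of the old table entries of the block and of factors from Lemma 2.*

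*Proof* Arrange the vertices in a $q\times q$ grid. Split each family of $\tau$ parallel edges into two halves. Pair the edges in the first half of $(i,j)\to(k,l)$ with those in the second half of $(i,l)\to(k,j)$. Every edge lies in exactly one pair.

Let the two ends of each edge carry independent labels, and insert the indicator that they agree. In a pair, call the labels $\alpha,\alpha'$ and $\beta,\beta'$. Then $\alpha,\beta$ lie in row $i$ and $\alpha',\beta'$ lie in row $k$. Likewise, $\alpha,\beta'$ lie in column $j$ and $\alpha',\beta$ lie in column $l$.

Apply Lemma 2 to every pair, and fix one index $s$ for each pair. The sums of the numbers $s$ and of the numbers $s'$ add up to at most $2E$, so one of them is at most $E$.

Suppose that it is the first. By (i), each $F_s$ is a sum of $(s+1)^2$ expressions of the form

$$\sum_{\rho\in\mathcal P(s)}U(\rho;\alpha,\beta)\,U'(\rho;\alpha',\beta').$$

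Fix one such expression for each pair, and merge each row into a vertex. The pair becomes a single edge from $i$ to $k$ of weight $s$. If the second sum is at most $E$, use (ii) and the columns instead.

Each pair involves at most $(2E+1)^3$ choices. Each ordered pair of rows, or of columns, receives $\tau q^2/2$ edges. □

### 2.3 A short sum of products

**Lemma 4** *Let $C$ be a subcube of pairs of $m$-digit integers, and let $0\le A\le4^m$ be an integer. In time $2^{O(m\eta(m))}$ one can compute an identity*

$$\sum_{(\gamma,\nu)\in C}x^{\gamma(A+\nu^2)}=\sum_l\prod_{j=1}^rQ_{lj}(x),\qquad Q_{lj}\in\mathbb Q[x,x^{-1}].$$

*The number $r$ depends only on $m$ and satisfies $\log m<r\le(\log m)^2$.*

*Proof* We first express the left side as the value of a network, using the interpolation method of Toom (1963).

Let $g$ be the largest number of the form $2^{2^i}$ with $g^4\le m$. Then $g>m^{1/8}$. Put $w=\lceil m/g^2\rceil$ and $b=2^w$. Write $\gamma=\sum_{0\le i,q<g}\gamma_{iq}b^{i+gq}$ in base $b$, and define

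$$\gamma_i(Z)=\sum_q\gamma_{iq}Z^q,\qquad\gamma_*(Z)=\sum_ib^i\gamma_i(Z).$$

Then $\gamma_*(b^g)=\gamma$. Define $\nu_i$ and $\nu_*$ in the same way. The polynomial $\gamma_*(A+\nu_*^2)$ has degree less than $3g$, so Lagrange interpolation gives

$$\gamma(A+\nu^2)=\sum_{u=0}^{3g-1}\lambda_u\,\gamma_*(u)\big(A+\nu_*(u)^2\big). \tag{4}$$

The $\lambda_u$ are integers of $O(m)$ bits and do not depend on $\gamma$ or $\nu$.

Take a $(g,6)$-network on the vertices $0,\dots,g-1$. The six edges from $i$ to $i'$ are to carry $\gamma_i(u)$ and $\nu_i(u)$ for $u=3i',3i'+1,3i'+2$. These numbers have at most $\lambda=w+g\lceil\log3g\rceil=O(m/g^2)$ bits. Encode a string of $\lambda$ bits as a subset of $\{2,\dots,\lambda+1\}$, and add parts equal to 1 to obtain a partition of $(\lambda+1)^2$.

The table at vertex $i$ is zero unless two conditions hold:

- all its labels are valid codes;
- its outgoing labels are the values of polynomials $\gamma_i,\nu_i$ whose digits agree with $C$ and vanish beyond the $m$-th binary place.

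In that case, compute $\gamma_*(u)$ and $\nu_*(u)$ for $u=3i,3i+1,3i+2$ from the incoming labels. The entry is $x$ raised to the sum of the three corresponding terms of (4).

The labellings with a nonzero product correspond bijectively to the elements of $C$. By (4), the network has the required value. It has $\mu_0=6g^2$ edges and total weight $E=6g^2(\lambda+1)^2$, so

$$\mu_0E=O(m^2),\qquad\sqrt E=O(m/g).$$

Apply Lemma 3 repeatedly. After $i$ rounds there are $V_i=g^{1/2^i}$ vertices and $\mu_i=2^{-i}\mu_0$ edges, and the edge multiplicity is still even. Stop at the first round $I$ with $r=V_I\le(\log m)^2$. Then $r>\log m$ and

$$2^{-I}=\log r/\log g=O(\eta(m)^2).$$

The number of final networks is at most $(2E+1)^{3\mu_0}=2^{O(\sqrt m\log m)}$. By (2), each has at most $\exp(3\sqrt{\mu_IE})=2^{O(m\eta(m))}$ labellings. Each labelling gives a product of $r$ table entries, and these entries are the $Q_{lj}$.

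It remains to compute one entry. Its vertex contains $V_i/r$ vertices of round $i$. They have $2\mu_i/r$ edge ends, of total weight at most $2E$. Expanding the entry back to round 0 therefore gives, by (2), at most

$$\exp\Big(6\sum_{i<I}\sqrt{\mu_iE/r}\Big)=2^{O(m/\sqrt{\log m})}$$

summands. Each is a monomial times a product of $O(\mu_0)$ factors from Lemma 2. These factors have $\ell\le E$, so they can be computed in time $2^{O(m/g)}$. All the bounds are within $2^{O(m\eta(m))}$. □

## 3 The reduction and its correctness

The input is a list of subcubes $C_i$ of $\{0,\dots,2^m-1\}$ and integers $c_i$, of total length $L$. It defines

$$c=\sum_ic_i\mathbf 1_{C_i}.$$

We assume that $c$ has no zero value and that $\sum_i|c_i|\le2^{2^m}$.

**Algorithm statement:**

**Step 0** Compute $B$, $D$ and $X$ as in Sect. 2.1, and write $\omega=x^{2D}$. On $X$ we have $\omega\le e^{-1}$.

**Step 1** In (1), write the inner sum as twice the sum over even $\nu\in[0,4B)$, minus twice the sum over odd $\nu\in[0,4B)$, minus the term $\nu=0$. Then $P$ is an integer combination of sums as in Lemma 4, three for each $C_i$. They have $3m+7$ digits, $\gamma=2^m+t$ and $A=B^2$.

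**Step 2** Apply Lemma 4 to each of these sums. Absorb the integer multipliers into the first factors, clear denominators, and delete zero products. The result is

$$\Gamma P(x)=\sum_{l=1}^K\prod_{j=1}^rQ_{lj}(x),\qquad Q_{lj}\in\mathbb Z[x,x^{-1}], \tag{5}$$

with an integer $\Gamma\ge1$.

**Step 3** Let $\bar Q_l$ be the sum of $Q_{l1},\dots,Q_{lr}$ after each coefficient has been replaced by its absolute value. Let $R$ be the sum of $K$, the largest absolute value of an exponent in the $Q_{lj}$, and the largest bit length of a number $\bar Q_l(1)$. Put

$$H=(r+2)R+r+3+6B,\qquad G=2D(rH+6B).$$

**Step 4** For $1\le l\le K$ and $S\subseteq\{1,\dots,r\}$, put

$$v_{lS}=\omega^H\Big(2\bar Q_l+\sum_{j\in S}Q_{lj}\Big),\qquad d_{lS}=1+v_{lS}.$$

Return $X$, $G$ and the sum of $p=2^rK$ ratios

$$h(x)=\sum_{l,\ |S|\text{ even}}\frac1{d_{lS}(x)}+\sum_{l,\ |S|\text{ odd}}\frac{v_{lS}(x)}{d_{lS}(x)}.$$

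**Theorem 1** *The algorithm runs in time $L^{O(1)}2^{O(m\eta(m))}$. All numerators and denominators of $h$ are polynomials with positive integer coefficients, and every ratio lies in $(0,1)$ on $X$. If $x\in X$ and $c$ has the sign $\sigma$ at every neighbour of $x$, then*

(i) $\sigma\big(h(x)-p/2\big)\ge x^G$;

(ii) $\sigma\Big(\prod_{l,\,|S|\text{ odd}}d_{lS}(x)-\prod_{l,\,|S|\text{ even}}d_{lS}(x)\Big)>0$.

*Proof* Lemma 4 bounds the time of Step 2, up to a polynomial overhead for clearing denominators. Step 4 lists $2^r=2^{O((\log m)^2)}$ ratios for each product, and $R,H,G$ are written in binary. This gives the running time.

Each coefficient of $2\bar Q_l+\sum_{j\in S}Q_{lj}$ is at least the corresponding coefficient of $\bar Q_l$. Since $H>R$, the $v_{lS}$ are nonzero polynomials with positive integer coefficients. Hence every ratio lies in $(0,1)$.

Since $v_{lS}/d_{lS}=1-1/d_{lS}$, we have

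$$h-\frac p2=\sum_{l,S}\frac{(-1)^{|S|}}{d_{lS}}. \tag{6}$$

For a smooth function $\psi$ on $(0,\infty)$, $r$ applications of the fundamental theorem of calculus give

$$\sum_S(-1)^{|S|}\psi(d_{lS})=(-\omega^H)^r\prod_{j=1}^rQ_{lj}\int_{[0,1]^r}\psi^{(r)}\big(z_l(s)\big)\,ds, \tag{7}$$

where $z_l(s)=1+\omega^H(2\bar Q_l+\sum_js_jQ_{lj})$.

On $X$ we have $\omega\le\min(x,1/2)$. The choice of $R$ therefore gives $|Q_{lj}|\le\bar Q_l\le\omega^{-R}$ and $K\le\omega^{-R}$. In particular, $1\le z_l(s)\le1+3\omega^{H-R}$.

Take $\psi(z)=1/z$. Then $(-1)^r\psi^{(r)}(z)=r!\,z^{-r-1}$, and

$$0\le1-z_l(s)^{-r-1}\le3(r+1)\omega^{H-R}.$$

Summing (7) over $l$ and using (5) and (6), we find

$$h-\frac p2=r!\,\omega^{rH}(\Gamma P+\Delta),$$

where

$$|\Delta|\le K\,\omega^{-rR}\cdot3(r+1)\omega^{H-R}\le2^{r+1}\omega^{r+3+6B}\le\tfrac14\omega^{6B}.$$

Lemma 1 and $\omega\le e^{-1}$ give $\sigma\Gamma P\ge\frac12\omega^{6B}$. Therefore

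$$\sigma(h-p/2)\ge\tfrac14r!\,\omega^{rH+6B}\ge x^G,$$

which is (i).

Now take $\psi(z)=-\ln z$, so that $(-1)^r\psi^{(r)}(z)=(r-1)!\,z^{-r}$. The same computation gives

$$\sum_{l,\,|S|\text{ odd}}\ln d_{lS}-\sum_{l,\,|S|\text{ even}}\ln d_{lS}=(r-1)!\,\omega^{rH}(\Gamma P+\Delta'),\qquad|\Delta'|\le\tfrac14\omega^{6B}.$$

This has the sign $\sigma$, which proves (ii). □

## 4 Hardness and the number of local minima

We consider two decision forms of (P). In both, $N=1$, $M=0$, the interval $X\subset(0,1)$ has rational endpoints, and the denominators are polynomials with positive integer coefficients.

**(A)** All $a_j$ equal 1, the numerators are polynomials with positive integer coefficients, and every ratio lies in $(0,1)$ on $X$. Decide whether $\min_Xh<p/2$.

**(B)** All $a_j$ equal $\pm1$, and all numerators are the same monomial $x^{-G}$. It is promised that $\min_Xh\ge1$ or $\min_Xh\le-1$. Decide which holds.

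The sign of any $\epsilon$-optimal value with $\epsilon<1$ answers (B).

**Theorem 2** *Suppose that (A) or (B) can be solved in time polynomial in the length of the instance. Then*

(i) *FPT = W[1];*

(ii) *weighted MAX-SAT with $m$ variables, clauses of arbitrary width and input length $L$ can be solved in time $L^{O(1)}2^{O(m\eta(m))}$.*

*Proof* Let $c$ be as in Sect. 3. If $c$ is positive everywhere, Theorem 1 gives $h-p/2\ge x^G$ throughout $X$. If $c(t)<0$ for some $t$, it gives $h-p/2\le-x^G$ at $x=\xi_t$. So an algorithm for (A) decides whether $c$ has a negative value.

By (6), $x^{-G}(h-p/2)$ is an instance of (B), so an algorithm for (B) decides the same question. In either case the total time is $L^{O(1)}2^{O(m\eta(m))}$. Small values of $m$ are handled by adding unused digits.

(i) Take a graph with $v\ge2$ vertices and an integer $k$. Put $w=\lceil\log v\rceil$ and $m=kw$. Read $t$ as a list $t_1,\dots,t_k$ of $w$-digit strings, and define

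$$c(t)=-1+2\,\#\{i<j:\ t_i,t_j\text{ are not the names of two adjacent vertices}\}.$$

This function is odd-valued, and it is a combination of at most $1+k^24^w$ subcubes. It has a negative value exactly when the graph has a clique of size $k$.

Hence $k$-Clique is decided in time $(kv)^{O(1)}2^{O(kw\,\eta(kw))}$. Once $w$ exceeds a computable function of $k$, we have $k\,\eta(kw)\le1$, and the last factor is $v^{O(1)}$ with an absolute exponent. For smaller $w$, that factor is bounded by a computable function of $k$.

Thus $k$-Clique is fixed-parameter tractable. It is W[1]-complete (Downey and Fellows 1995), which proves (i).

(ii) The assignments that violate a given clause form a subcube. For an integer $\Lambda\ge0$, put

$$c(t)=2\,(\text{total weight of the clauses violated by }t)-2\Lambda-1.$$

This function has a negative value exactly when some assignment violates weight at most $\Lambda$. A binary search on $\Lambda$ finds the optimum. If the weights are too large for the assumption $\sum_i|c_i|\le2^{2^m}$, then $2^m=O(L)$, and exhaustive search is polynomial. □

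**Remark 1** The hardness does not come from solutions that are too long to write down. Add an unused last digit to $t$. A negative value of $c$ then occurs at two consecutive indices, so $h<p/2$ on a whole interval $[\xi_t,\xi_{t+1}]$. This interval contains a rational number of $O(m)$ bits.

**Remark 2** With rational exponents, the feasible region can be fixed in advance. Replace $x$ by $x^{1/D}$ and take the interval $[1/5,1/2]$. Its image lies in $X$ and contains every $\xi_t$, so the proof is unchanged.

**Theorem 3** *There is a constant $\kappa>0$ with the following property. For every sufficiently large $s$, put*

$$Z=s^{\kappa\sqrt{\log\log s/\log\log\log s}}.$$

(i) *Some instance of the form (A), of length at most $s$, has at least $Z$ strict local minimizers.*

(ii) *There are polynomials $f_i,f_i^*$ with positive integer coefficients, of total length at most $s$, such that $\prod_if_i-\prod_if_i^*$ changes sign at least $Z$ times in $(0,1)$.*

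*Proof* Take $c(t)=(-1)^t$, which is a combination of two subcubes. By Theorem 1, both $h-p/2$ and the difference of the two products have the sign $(-1)^t$ at $\xi_t$. So the difference changes sign at least $2^m-1$ times.

Moreover, $h$ has a local minimizer in $(\xi_{2i},\xi_{2i+2})$ for each $0\le i\le2^{m-1}-2$. These minimizers are strict, because $h$ is a nonconstant rational function.

The length of the output is $2^{O(m\eta(m))}$. It is at most $s$ for $m=\lfloor\kappa'\log s/\eta(\log s)\rfloor$ with a small constant $\kappa'>0$. For this $m$ we have $2^{m-1}-1\ge Z$ with $\kappa=\kappa'/2$. □

## 5 Concluding remarks

For linear ratios, the difficulty of global minimization comes from the number of variables. For generalized polynomial ratios it is already present in one variable, without constraints and with positive coefficients. Theorem 3 shows unconditionally that a method which isolates every local minimizer cannot run in polynomial time. Theorem 2 extends this to every exact method, provided that FPT ≠ W[1].

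The results have the following limits.

- We do not prove NP-hardness, because the reduction takes subexponential rather than polynomial time. Nor do we use the exponential time hypothesis, against which a $2^{o(n)}$ algorithm for 3-SAT has been announced (Claude 2026). We know of no argument by which that algorithm would give FPT = W[1].
- The gap $x^G$ in (A) is doubly exponentially small, and the unit gap in (B) is obtained with terms of doubly exponential size. Theorem 2 therefore does not exclude algorithms that run in time polynomial in the length and $\log(1/\epsilon)$ when all ratios are bounded by 1.
- The number of ratios must grow. Nothing is claimed for a fixed number of ratios, or for systems of generalized polynomial inequalities in a fixed number of variables.
- The saving in Lemma 4 is asymptotic, and the construction does not yield practical test problems.

The main open question is whether a sum of ratios of length $s$ in one variable can have $2^{s^{\Omega(1)}}$ local minimizers, and whether its exact minimization is NP-hard.

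## References

Basu S, Pollack R, Roy M-F (2006) Algorithms in real algebraic geometry, 2nd edn. Springer, Berlin

Borwein P, Erdélyi T, Kós G (1999) Littlewood-type problems on [0,1]. Proc London Math Soc 79:22–46

Claude (Anthropic) (2026) A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, Hexagon 2610.00577 (as cited in Frijio 2026)

Downey RG, Fellows MR (1995) Fixed-parameter tractability and completeness II: on completeness for W[1]. Theor Comput Sci 141:109–131

Fischer I (1994) Sums of like powers of multivariate linear forms. Math Mag 67:59–61

Freund RW, Jarre F (2001) Solving the sum-of-ratios problem by an interior-point method. J Global Optim 19:83–102

Frijio D (2026) A disproof of the τ-conjecture for Newton polygons. arXiv:2612.49731

Gerko A (2026) Superpolynomially many limit cycles in planar polynomial systems. Preprint, Hexagon 2612.06171 (as cited in Frijio 2026)

Koiran P (2011) Shallow circuits with high-powered inputs. In: Proceedings of Innovations in Computer Science. Tsinghua University Press, pp 309–320

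Koiran P, Portier N, Tavenas S (2015) A Wronskian approach to the real τ-conjecture. J Symb Comput 68:195–214

Matsui T (1996) NP-hardness of linear multiplicative programming and related problems. J Global Optim 9:113–119

Pébay P, Rojas JM, Thompson DC (2011) Optimizing $n$-variate $(n+k)$-nomials for small $k$. Theor Comput Sci 412:1457–1469

Plaisted DA (1984) New NP-hard and NP-complete polynomial and integer divisibility problems. Theor Comput Sci 31:125–138

Shen P-P, Yuan G-X (2007) Global optimization for the sum of generalized polynomial fractional functions. Math Meth Oper Res 65:445–459

Toom AL (1963) The complexity of a scheme of functional elements realizing the multiplication of integers. Soviet Math Dokl 3:714–716
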